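# When do interval correlations determine a one-dimensional neural oscillator with adaptation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Spike-triggered adaptation correlates the interspike intervals of a neuron. At weak noise these correlations typically either decay monotonically with the lag or oscillate. Here we ask how much the intervals reveal about the voltage dynamics. We consider tonically firing one-dimensional integrate-and-fire models with constant input, one exponentially decaying adaptation current and an unknown, continuously differentiable voltage drift. The data are taken to be exact.

If the pattern is monotonic, the drift between reset and threshold is determined, up to the unit of time, by any arc of the curve that the first two weak-noise correlation coefficients trace as the adaptation strength varies. A single infinite noise-free transient also determines this drift, together with both adaptation parameters, with one exception: a leaky neuron can exchange its membrane and adaptation time constants. If the pattern oscillates, uniqueness fails. Given a smooth model, any positive smooth drift obeying two inequalities can be continued below the reset so that it reproduces the correlations over a compact range of adaptation strengths, and all transients near the limit cycle. The proofs identify the phase-plane dynamics with the Loewner equation of conformal mapping.

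**Keywords:** spike-frequency adaptation, serial correlation coefficient, integrate-and-fire model, identifiability, Loewner equation, conformal welding

## 1 Introduction

Integrate-and-fire (IF) models differ mainly in the nonlinearity that drives the voltage from reset to threshold. This function can be measured intracellularly (Badel et al., 2008). When only spike times are available, one usually fixes its form and fits a finite set of parameters (Paninski et al., 2004; Ladenbauer et al., 2019). Without adaptation and at weak noise, some such assumption is needed. For $\dot v=F(v)$, the mean and weak-noise variance of the interspike interval (ISI) are given by $\int dv/F$ and $\int dv/F^3$. These integrals ignore the order in which $F$ takes its values, even if the input current is varied.

With adaptation, the ISIs become correlated. Schwalger and Lindner (2013) showed that at weak noise the serial correlation coefficient (SCC) is a geometric sequence whose pattern is set by one parameter $\vartheta$. In one-dimensional models it is monotonic if the voltage rises after the reset and oscillatory if the voltage first falls. These are the sharp and broad resets of Naud et al. (2008). Schwalger and Lindner also proposed to recover the two adaptation parameters from measured SCCs and phase-response curves (PRCs).

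Later work computed the SCC with subthreshold adaptation (Shiau et al., 2015), colored noise (Ramlow and Lindner, 2021) and stronger noise (Urdapilleta, 2016; Braun et al., 2017). The deterministic adaptation map was analyzed by Touboul and Brette (2009) and Rubin et al. (2017). All these studies proceed from the model to the intervals. We know of no result on whether the weak-noise correlations, or the adaptation map, determine an unknown nonlinearity.

In this article, we show that the answer depends on the sign of $\vartheta$. With the voltage as independent variable, the adaptation current obeys Loewner's equation. For sharp resets the adaptation map is therefore a conformal map, and any piece of it encodes the drift from reset to threshold. For broad resets it also contains a conformal welding, which can be chosen freely and can conceal that drift.

## 2 Results

### 2.1 Model

We use the one-dimensional model of Schwalger and Lindner (2013),

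$$\dot v=F(v)-a+\xi(t),\qquad \dot a=-\kappa a+\Delta\sum_i\delta(t-t_i).\tag{1}$$

The drift $F=f+\mu$ includes the constant input, $\kappa=1/\tau_a>0$ is the decay rate of adaptation, and $\Delta>0$ is its strength. Spikes occur at $v=1$ and reset the voltage to $0$, which fixes the voltage unit. Throughout, $F$ is $C^1$ and bounded below on $(-\infty,1]$. It is positive on $[0,1]$, as is necessary for firing without noise. We put $c=F(0)$. The weak white noise $\xi$ enters only through Eq. (4) below, and all trajectories are noise-free.

For $a>0$, let $T(a)$ be the time from the state $(0,a)$ to the next spike. Successive peak currents and ISIs satisfy

$$a_{n+1}=B(a_n)+\Delta,\qquad T_{n+1}=T(a_n),\qquad B(a)=ae^{-\kappa T(a)}.\tag{2}$$

The set on which $T$ is finite is open and contains $(0,c]$. On this set (Sec. 4.1),

$$T'(a)=\int_0^{T(a)}Z(t)e^{-\kappa t}\,dt>0,\qquad B'(a)=e^{-\kappa T(a)}(c-a)Z(0),\tag{3}$$

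where $Z>0$ is the PRC of the trajectory. Each point $a^*$ of the set is a fixed point of Eq. (2) for exactly one strength, $\Delta=a^*-B(a^*)$. For the corresponding limit cycle put

$$T^*=T(a^*),\qquad \alpha=e^{-\kappa T^*},\qquad \beta=\alpha\vartheta=B'(a^*).$$

Then $\beta<\alpha$, and $\vartheta$ has the sign of $c-a^*$. For $|\beta|<1$, the weak-noise SCC of Schwalger and Lindner (2013) can be written as

$$\rho_k=\rho_1\beta^{k-1},\qquad \rho_1=\beta-\frac{1-\beta^2}{\alpha+\alpha^{-1}-2\beta}<0.\tag{4}$$

By $\rho_k$ we always mean these values. The pair $(\rho_1,\rho_2)$ determines $\beta$, then $\alpha+\alpha^{-1}$, and hence $\alpha\in(0,1)$. The pattern is monotonic for $\rho_2<0$ ($\vartheta>0$) and oscillatory for $\rho_2>0$ ($\vartheta<0$).

We consider two kinds of data.

- The **correlation curve** is the set of points $(\rho_1,\rho_2)$ obtained by varying $\Delta$ at fixed $F$ and $\kappa$. An *arc* is the part belonging to a nondegenerate interval of $\Delta$. Neither the values of $\Delta$ nor the firing rates are part of these data.
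- A **transient** is one infinite ISI sequence from Eq. (2) that converges to a positive limit and is not eventually constant. It is a *step response* if $a_0=\Delta$, as happens when an unadapted neuron starts to fire.

A transient approaches a limit cycle and reveals its correlation pattern, because $(T_{n+1}-T^*)/(T_n-T^*)\to\beta$ (Sec. 4.1). Quantities of a second neuron carry a tilde.

### 2.2 General theory

Where the voltage is monotonic in time, the adaptation current is a function of $v$. Let $g_{u,v}(z)$ be its value at voltage $v$, given the value $z$ at voltage $u$. Then

$$\partial_v g=\frac{\kappa g}{g-F(v)}=\kappa+\frac{\kappa F(v)}{g-F(v)},\qquad g_{u,u}(z)=z.\tag{5}$$

Up to a translation and a change of clock, this is the chordal Loewner equation. We therefore let $z$ range over the upper half-plane $\mathbb H$. A *slit* is a simple arc that starts at a real point, its base, and otherwise lies in $\mathbb H$. We call it smooth if it is a regular $C^\infty$ curve away from its endpoints.

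**Proposition 1.** *Fix $\kappa>0$.*

*(a) Let $F$ be positive and $C^1$ on $[u,w]$. There is a slit $\sigma(v)$, $u\le v\le w$, with base $F(u)$, such that $g_{u,v}$ is the conformal map from $\mathbb H\setminus\sigma[u,v]$ onto $\mathbb H$ normalized by $g(z)=z+O(1)$ at infinity and $g(0)=0$. Moreover,*

$$\kappa(v-u)=\lim_{z\to\infty}\big(g_{u,v}(z)-z\big),\qquad F(v)=g_{u,v}(\sigma(v)).\tag{6}$$

*(b) For given $w$, every slit with a positive base arises in this way from exactly one $u<w$ and one positive continuous $F$ on $[u,w]$. If the slit is smooth, $F$ is $C^\infty$ on $(u,w)$.*

The proof is in Sec. 4.2. Put $G=g_{0,1}$. For $0<a<c$ the voltage rises throughout the ISI, so $B(a)=G(a)$. The rising branch of the adaptation map is thus real-analytic, even though $F$ is only $C^1$.

**Corollary 1.** *The values of $G$ on any nondegenerate interval in $(-\infty,c)$ determine $\kappa$ and the drift on $[0,1]$.*

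*Proof.* By the identity theorem, these values determine $G^{-1}$ on $\mathbb H$. The part of $\mathbb H$ omitted by $G^{-1}$ is the slit. The slit determines the normalized maps of its initial pieces. Equation (6) gives $\kappa$ when applied to the whole slit, and then $v$ and $F(v)$ when applied to each initial piece. ∎

The conformal structure also constrains the correlations. The function $G^{-1}(w)-w+\kappa$ vanishes at infinity. Its imaginary part on $\mathbb R$ is nonnegative and supported in a compact interval with left endpoint $B(c)$. By Cauchy's formula it equals $\int m(x)(x-w)^{-1}dx$, where $m=\pi^{-1}\operatorname{Im}G^{-1}$. Differentiating at the pre-spike current $b=a^*-\Delta$ gives, for $\vartheta>0$,

$$\frac{\rho_1}{\rho_2}=1+\int_{B(c)}^\infty\frac{m(x)\,dx}{(x-b)^2}.\tag{7}$$

Hence, as $\Delta$ varies in the monotonic regime, all derivatives of $\rho_1/\rho_2$ with respect to $b$ are positive. The first of these inequalities is the concavity of the rising branch, familiar from the models of Touboul and Brette (2009).

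### 2.3 Neurons with monotonic correlations

**Theorem 1.** *Suppose that the correlation curves of two neurons share an arc in the region $\rho_2<0$. Then there is a $\lambda>0$ such that $\tilde\kappa=\lambda\kappa$ and $\tilde F=\lambda F$ on $[0,1]$.*

Multiplying $F$, $\kappa$, $\Delta$ and $a$ by $\lambda$ only changes the unit of time. This ambiguity is therefore unavoidable.

*Proof.* Along the arc both neurons have sharp resets and the same pairs $(\alpha,\beta)$. Since $\alpha=B(a^*)/a^*$,

$$\frac{d\alpha}{d\log a^*}=\beta-\alpha<0.$$

As functions of $\alpha$, $\log a^*$ and $\log\tilde a^*$ thus have the same derivative. Hence $\tilde a^*=\lambda a^*$ for a constant $\lambda$, and $\tilde B(\lambda a)=\lambda B(a)$ on an interval. After rescaling time in the first neuron, Corollary 1 applies. ∎

A transient contains less information. It is recorded at one value of $\Delta$, and the currents $a_n$ cannot be computed from it without knowing $\kappa$. It nevertheless determines the neuron, with one exception.

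**Theorem 2.** *Suppose that two neurons produce the same transient, and that $\vartheta>0$ for the first. Then $\tilde\vartheta>0$, and one of the following holds.*

*(i) $\tilde\kappa=\kappa$, $\tilde\Delta=\Delta$, and $\tilde F=F$ on $[0,1]$.*

*(ii) $\tilde\kappa\ne\kappa$, and for some $E>1$ and all $v\in[0,1]$,*

$$F(v)=\tilde\kappa\,(E-v),\qquad \tilde F(v)=\kappa\,(E-v),\qquad \tilde\Delta=\Delta+\kappa-\tilde\kappa.\tag{8}$$

*Case (ii) is impossible if the neurons have the same $\rho_1$, or if the transient is a step response of both.*

The proof is in Sec. 4.3. In case (ii) both neurons are leaky IF models, with membrane and adaptation time constants exchanged. This case does occur. If Eq. (8) holds, the substitution

$$\tilde a=a+(\kappa-\tilde\kappa)(E-v)$$

turns noise-free trajectories of one neuron in $0\le v\le1$ into those of the other, including the resets. For example, the neuron with $F=\mu-v$, $\tau_a=10$ and $\Delta=1$ in Fig. 2a of Schwalger and Lindner (2013) has the twin $\tilde F=(\mu-v)/10$, $\tilde\tau_a=1$, $\tilde\Delta=0.1$.

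The exchange itself is the well-known "flip-flop" ambiguity of two linear relaxations in series. Theorem 2 shows that no other ambiguity exists among all $C^1$ drifts.

### 2.4 Neurons with oscillatory correlations

For $a>c$, the trajectory first enters $v<0$ and returns to $v=0$ with a smaller current $R(a)\in(0,c)$. Therefore $B=G\circ R$. The return map $R$ depends only on the drift below the reset. It turns out to be the welding of the slit generated by that part of the drift, that is, the rule that pairs the slit's two sides. Smooth weldings can be prescribed, so $R$ can compensate for a change of $G$.

**Theorem 3.** *Let $F$ be $C^\infty$, and let $T$ be finite on $J=[A_1,A_2]$, where $c<A_1<A_2$. Let $\tilde F$ be any positive $C^\infty$ function on $[0,1]$, and take $\tilde\kappa=\kappa$. Then $\tilde F$ has a positive $C^\infty$ extension to $(-\infty,1]$ with $\tilde T=T$ on $J$ if and only if*

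$$\tilde c<A_1\qquad\text{and}\qquad B(A_1)<\tilde B(\tilde c).\tag{9}$$

The proof is in Sec. 4.4. Condition (9) involves $\tilde F$ only on $[0,1]$, and it is a weak restriction. Indeed, $B(A_1)=G(x)$ with $x=R(A_1)<c$, while $\tilde B(\tilde c)=\sup_{x<\tilde c}\tilde G(x)$. By continuous dependence in Eq. (5), the condition holds whenever $\tilde F$ is uniformly close to $F$. By comparison, it also holds for every $\tilde F\ge F$ with $\tilde F(0)<A_1$.

The two neurons have the same $T^*$, $\alpha$ and $\vartheta$ for every $\Delta$ whose fixed point lies in $J$. They therefore share all $\rho_k$ wherever that fixed point is stable. They also share every ISI sequence whose peak currents stay in $J$, including all transients that start close to a stable fixed point in the interior of $J$.

For instance, take a leaky neuron with oscillatory correlations and add any smooth, nonnegative spike-generating current that vanishes at the reset. A suitable change of the drift below the reset makes the addition invisible in these data.

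## 3 Discussion

We have shown that the parameter which separates monotonic from oscillatory correlations also separates uniqueness from non-uniqueness in the inverse problem. For $\vartheta>0$, an arc of the correlation curve or a single transient fixes the drift between reset and threshold, up to the ambiguities in Theorems 1 and 2. For $\vartheta<0$ and smooth models, the data near the limit cycle constrain this drift by only two inequalities.

The mathematical tools come from the theory of slit mappings. In particular, the description of a welding by pairs of points that collide under the backward Loewner flow is taken from Marshall and Rohde (2005) and Lind (2005). Extending a local conjugacy by its functional equation is a standard device in complex dynamics. Equation (5) is an Abel equation of the second kind, and complex continuation of Poincaré maps has been studied for polynomial Abel equations by Françoise et al. (2008). To our knowledge, the link between adaptation maps and slit mappings has not been made before.

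Our results require (i) one voltage variable, (ii) purely spike-triggered adaptation with one time constant, (iii) constant input and (iv) exact data. The last assumption matters in practice. Analytic continuation is ill-conditioned, and we have not proved a stability estimate for finite or noisy records. Conversely, the neurons of Theorem 3 may be distinguishable by other data, such as their PRCs or their statistics at finite noise. For a transient with $\vartheta=0$, the peak currents accumulate at the base of the slit, where the identity theorem does not apply. This borderline case remains open.

As an outlook, Theorem 1 suggests recording $\rho_1$ and $\rho_2$ while the adaptation current is gradually blocked. The degree of block need not be known. If the current is instead controlled by dynamic clamp, Eq. (7) provides a test of the one-dimensional description that needs no parametric assumption on the drift.

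## 4 Material and Methods

### 4.1 Phase plane and transients

Because $F$ is bounded below, $v$ cannot escape to $-\infty$ in finite time. At a zero of $\dot v$ we have $\ddot v=\kappa a>0$. Hence $\dot v$ has at most one zero per ISI, and this zero is a strict minimum of $v$. In particular, threshold crossings are transversal. So $T$ is finite on an open set, where it is as smooth as $F$. For $a\le c$ the voltage increases, and it reaches $1$ because $a(t)\to0$ and $\min_{[0,1]}F>0$.

The variational equation gives the first formula in Eq. (3), with

$$Z(t)=\dot v(T)^{-1}\exp\int_t^TF'(v(t'))\,dt'.$$

Furthermore, $\frac{d}{dt}(Z\dot v)=\kappa ae^{-\kappa t}Z$, where $a$ is the initial current. Integration yields $1-\kappa aT'=(c-a)Z(0)$, which is the second formula. At a fixed point this is the expression for $\vartheta$ found by Schwalger and Lindner (2013).

Now let a transient have the limit $T^*$. From $a_{n+1}=a_ne^{-\kappa T_{n+1}}+\Delta$ we get $a_n\to a^*=\Delta/(1-e^{-\kappa T^*})$. By continuous dependence, the trajectory from $(0,a^*)$ reaches the threshold by time $T^*$. Continuity of $T$ then gives $T(a^*)=T^*$. Since the transient is not eventually constant, $a_n\ne a^*$ for all $n$. As $T'(a^*)>0$, it follows that $(T_{n+1}-T^*)/(T_n-T^*)\to B'(a^*)=\beta$.

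### 4.2 Slit maps of adapting IF models

#### 4.2.1 Facts from conformal mapping

For a slit $\sigma$ there is a unique conformal map $h:\mathbb H\setminus\sigma\to\mathbb H$ with $h(z)=z+O(1/z)$ at infinity. It extends by reflection across the real line minus the base. Its inverse extends continuously to $\overline{\mathbb H}=\mathbb H\cup\mathbb R$. The inverse maps a compact interval onto $\sigma$, two-to-one except at the tip, and sends both endpoints to the base. It maps the rest of $\mathbb R$ increasingly onto the real line minus the base. We also use the following results.

**(L1)** Every slit has a parametrization $\sigma(s)$, $0\le s\le S$, for which the maps $h_s$ of its initial pieces satisfy

$$\partial_sh_s(z)=\frac{2}{h_s(z)-U(s)},\qquad h_0(z)=z,\tag{10}$$

with the continuous driving function $U(s)=h_s(\sigma(s))$. The equation holds for all $z\in\overline{\mathbb H}\setminus\sigma[0,s]$ (see Lawler, 2005; Lind, 2005).

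**(L2)** Every Lipschitz function $U$ is the driving function of a slit. This holds if the Hölder-$\frac12$ seminorm of $U$ is below $4$ (Marshall and Rohde, 2005; Lind, 2005). The Lipschitz case follows by concatenating short time intervals.

**(L3)** The driving function of a smooth slit is $C^\infty$ on $(0,S)$ (Earle and Epstein, 2001; see Lind and Tran, 2016, for the half-plane form).

**(L4)** Let $R$ be an orientation-reversing $C^\infty$ diffeomorphism of the circle $\mathbb R\cup\{\infty\}$. There are conformal maps $p_1,p_2$ from $\mathbb H$ onto the two sides of a $C^\infty$ Jordan curve in the Riemann sphere such that $p_1=p_2\circ R$ on the boundary. The pair is unique up to a common Möbius transformation (Kirillov, 1987; Sharon and Mumford, 2006).

#### 4.2.2 Proof of Proposition 1

For part (a), put

$$s=\frac\kappa2\int_u^vF(v')\,dv',\qquad U(s)=F(v)-\kappa(v-u),\qquad h_s=g_{u,v}-\kappa(v-u).$$

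This turns Eq. (5) into Eq. (10) with a $C^1$ driving function. The claims follow from (L1), (L2) and the fact that $g\equiv0$ solves Eq. (5).

For part (b), parametrize the slit as in (L1). Its base is positive, so $h_s(0)<U(s)$ for all $s$. Define

$$v(s)=w+\frac{h_S(0)-h_s(0)}{\kappa},\qquad F(v(s))=U(s)-h_s(0)>0,\qquad u=v(0).$$

By Eq. (10), $dv/ds=2/(\kappa F)$. The maps $g=h_s-h_s(0)$ satisfy

$$\partial_sg=\frac2{g-F}+\frac2F=\frac{2g}{F\,(g-F)},$$

which is Eq. (5). Equation (6) holds by construction and implies uniqueness. Smoothness follows from (L3). ∎

#### 4.2.3 The complex interspike interval

Let $\sigma$ be the slit of $G=g_{0,1}$. The function

$$\Theta(z)=\int_0^1\frac{dv}{F(v)-g_{0,v}(z)}$$

is holomorphic off $\sigma$ and its mirror image. It is real on $\mathbb R\setminus\{c\}$ and equals $T$ on $(0,c)$. From Eq. (5),

$$G(z)=ze^{-\kappa\Theta(z)},\qquad G(z)=z+\kappa+O(1/z),\qquad \Theta(z)=-1/z+O(1/z^2).\tag{11}$$

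Three further properties follow from Eq. (5).

- For real $x<c$, we have $G'(x)=\exp\big(-\int_0^1\kappa F(g-F)^{-2}dv\big)\in(0,1)$ and $\Theta'(x)=\int_0^1(F-g)^{-2}\,\partial_xg\,dv>0$.
- For real $x>c$, we have $g>F>0$ throughout, so $G(x)>x$.
- For $z\in\mathbb H\setminus\sigma$, we have $\partial_v\operatorname{Im}g=-\kappa F|g-F|^{-2}\operatorname{Im}g<0$, so $\operatorname{Im}G(z)<\operatorname{Im}z$.

### 4.3 Proof of Theorem 2

Both neurons have the same $T^*$ and $\beta$ (Sec. 4.1). Hence $a^*<c$ and $\tilde a^*<\tilde c$. We show that their adaptation maps are conjugate by a translation, and then determine which translations are possible.

#### 4.3.1 Iterates of the adaptation map

Let $\Phi=G+\Delta$ and $\Psi=\Phi^{-1}:\overline{\mathbb H}\to\overline{\mathbb H}$. The interval that $\Psi$ maps onto the slit has the endpoints $x_\pm=\Phi(c\pm0)$.

On $(-\infty,c)$ we have $0<\Phi'<1$ and $\Phi(a^*)=a^*$. So $x_-<c$, and every forward orbit in this half-line stays in it and tends to $a^*$. On $(c,\infty)$ we have $\Phi(x)>x+\Delta$. So $x_+>c$, and every forward orbit there tends to $+\infty$.

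We claim that $\operatorname{Re}\Psi^n(z)\to-\infty$ for every $z\in\overline{\mathbb H}\setminus\{a^*\}$.

- If $z\in\mathbb H$, the imaginary parts increase along the orbit. A finite accumulation point $w$ would lie in $\mathbb H$ and satisfy $\operatorname{Im}\Psi(w)=\operatorname{Im}w$, which is impossible. So the orbit tends to infinity, and the claim follows from $\Psi(z)=z-\Delta-\kappa+O(1/z)$.
- If $z<a^*$, the orbit decreases. It has no finite limit, since such a limit would be a second fixed point.
- If $a^*<z\le x_-$, then $z<\Psi(z)\le c$. If $z\ge x_+$, then $c\le\Psi(z)\le z-\Delta$. Neither range contains a fixed point, and $x_-<c<x_+$. So the orbit enters $(x_-,x_+)$, which $\Psi$ maps into $\mathbb H$, and the first case applies.

#### 4.3.2 The conjugacy is a translation

For small $\varepsilon>0$, the function $\chi=\tilde\Theta^{-1}\circ\Theta$ is real-analytic on $(-\infty,a^*+\varepsilon)$. For large $n$ it satisfies $\chi(a_n)=\tilde a_n$. Consequently

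$$\chi(\Phi(z))=\tilde\Delta+\chi(z)\,e^{-\tilde\kappa\Theta(z)}\tag{12}$$

holds at $z=a_n$ for large $n$. These points accumulate at $a^*$, so Eq. (12) holds on the whole half-line. By Eq. (11), $\chi$ extends holomorphically to all large $|z|$, with real Laurent coefficients and $\chi(z)=z+O(1)$.

Put $\theta=\Theta\circ\Psi$ on $\mathbb H$. The function $e^{\kappa\theta(z)}=\Psi(z)/(z-\Delta)$ extends continuously and without zeros to $\overline{\mathbb H}$, because the only zero of $\Psi$ is a simple one at the regular point $\Delta$. Hence $\theta$ also extends continuously to $\overline{\mathbb H}$. Equation (12) becomes

$$\chi(z)=\tilde\Delta+\chi(\Psi(z))\,e^{-\tilde\kappa\theta(z)}.\tag{13}$$

Choose $r>a^*$ so large that Eq. (13) holds for $|z|>r$ and that $\Psi$ maps $P=\{z\in\overline{\mathbb H}:\operatorname{Re}z<-r\}$ into itself. The relatively open sets $\Psi^{-n}(P)$ increase, and by Sec. 4.3.1 they exhaust $\overline{\mathbb H}\setminus\{a^*\}$. Equation (13) extends $\chi$ consistently from each set to the next. The result is continuous on $\overline{\mathbb H}\setminus\{a^*\}$, is holomorphic in $\mathbb H$, and satisfies Eq. (13) throughout.

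By the identity theorem, this extension agrees with the Laurent series for $|z|>r$. It agrees with the original $\chi$ on $(-\infty,a^*)$, because both satisfy Eq. (13) there and coincide near $-\infty$. By reflection across this half-line, it also agrees, in an upper half-disc around $a^*$, with the power series of the original $\chi$. It is therefore continuous at $a^*$, and it is real on the real axis near $a^*$ and near $+\infty$.

Iteration of $\Phi$ carries every real $x\ne c$ into one of these two regions. By Eq. (12), $\chi(x)$ is real whenever $\chi(\Phi(x))$ is real. Hence $\chi$ is real on $\mathbb R\setminus\{c\}$, and by continuity on all of $\mathbb R$. Schwarz reflection now makes $\chi$ entire. By Liouville's theorem, $\chi(z)=z+q$ for some real $q$.

#### 4.3.3 The possible translations

Equation (12) now reads

$$(z+q)e^{-\tilde\kappa\Theta(z)}=ze^{-\kappa\Theta(z)}+q',\qquad q'=q+\Delta-\tilde\Delta.\tag{14}$$

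It holds on the whole domain of $\Theta$. Expansion at infinity gives $q'=q+\tilde\kappa-\kappa$, so $\tilde\Delta=\Delta+\kappa-\tilde\kappa$.

If $\tilde\kappa=\kappa$, Eq. (14) reduces to $qe^{-\kappa\Theta}=q$, so $q=0$. Then $\tilde G=G$, and Corollary 1 gives case (i).

Let $\tilde\kappa\ne\kappa$. Differentiating Eq. (14) gives

$$G'=e^{-\kappa\Theta}(1-\kappa z\Theta')=e^{-\tilde\kappa\Theta}\big(1-\tilde\kappa(z+q)\Theta'\big).$$

Eliminating $\Theta'$ yields

$$\tilde\kappa(z+q)-\kappa z=G'\,e^{(\kappa+\tilde\kappa)\Theta}\,\big[\tilde\kappa(G+q')-\kappa G\big].\tag{15}$$

As $z\uparrow c$, both $G$ and $\Theta$ stay finite, while $G'\to B'(c)=0$. Hence $\tilde\kappa(c+q)=\kappa c$. With $E=c/\tilde\kappa$, this means

$$q=(\kappa-\tilde\kappa)E,\qquad q'=(\kappa-\tilde\kappa)(E-1).$$

At $z=0$, Eq. (15) shows that $q$ is a positive multiple of $q'$. Thus $E>1$.

Now consider the leaky drift $F_1=\tilde\kappa(E-v)$, which is positive on $[0,1]$, with decay rate $\kappa$. If $g$ is its flow, then $y=g+(\kappa-\tilde\kappa)(E-v)$ satisfies $\partial_vy=\tilde\kappa y/(g-F_1)$. Integration over $[0,1]$ shows that its interval function $\Theta_1$ also satisfies Eq. (14). Solving that equation for $z$, we see that near $-\infty$ both $\Theta$ and $\Theta_1$ have the inverse

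$$t\mapsto\frac{q'-qe^{-\tilde\kappa t}}{e^{-\tilde\kappa t}-e^{-\kappa t}}\qquad(t>0\text{ small}).$$

So $\Theta=\Theta_1$ there, and Corollary 1 gives $F=F_1$ on $[0,1]$. Exchanging the two neurons replaces $q$ by $-q$ and leaves $E$ unchanged. Therefore $\tilde F=\kappa(E-v)$, which is case (ii).

It remains to exclude case (ii) under either extra hypothesis. Equal values of $\rho_1$, $\beta$ and $T^*$ imply $\tilde\kappa=\kappa$ by Eq. (4). For two step responses we have $\Delta<a^*$ and $\tilde\Delta<\tilde a^*$, so equality of the first ISIs gives $\tilde\Delta=\chi(\Delta)=\Delta+q$. Then $q'=0$, which contradicts $E>1$. ∎

### 4.4 Proof of Theorem 3

If $\tilde T=T$ on $J$, then $\tilde B'(A_1)=B'(A_1)<0$, so $\tilde c<A_1$. Moreover $B(A_1)=\tilde G(\tilde R(A_1))<\tilde B(\tilde c)$. Thus condition (9) is necessary.

Conversely, under condition (9) the function $R_*=\tilde G^{-1}\circ B$ maps $J$ smoothly into $(0,\tilde c)$ and has a negative derivative. It suffices to extend $\tilde F$ so that its return map equals $R_*$ on $J$. The first neuron is no longer needed, and we drop the tildes.

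#### 4.4.1 The return map is a welding

Let the drift be positive and $C^1$ on $[u,0]$. The trajectory through $(u,F(u))$ has its voltage minimum at that point. It crosses $v=0$ transversally, downward with a current $y_+(u)$ and upward with a current $y_-(u)$. By continuous dependence,

$$y_\pm(u)=g_{u,0}(F(u)\pm0).\tag{16}$$

Suppose that the drift generates a slit $\sigma$ on a longer interval $[u_0,0]$. Since $g_{u_0,0}=g_{u,0}\circ g_{u_0,u}$ and $g_{u_0,u}(\sigma(u))=F(u)$, the points (16) are the two preimages of $\sigma(u)$ under $g_{u_0,0}^{-1}$. The return map thus pairs exactly those real points that $g_{u_0,0}^{-1}$ glues together.

#### 4.4.2 Construction of a slit

Choose any positive $C^\infty$ extension $F_0$ of the drift, and let $v(t;a)$ be its trajectory from $(0,a)$. The function $v(t;a)/t$ is smooth and vanishes at $(t,a)=(0,c)$. Its partial derivatives there are $\kappa c/2$ and $-1$. Its zeros therefore form a smooth graph $t(a)$, and $R_0(a)=ae^{-\kappa t(a)}$ is a smooth involution near $c$ with $R_0'(c)=-1$. For $a>c$ it is the return map of $F_0$.

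Since $c<A_1$ and $R_*(A_1)<c$, there is a decreasing $C^\infty$ diffeomorphism $R:[c,\infty)\to(-\infty,c]$ that equals $R_0$ near $c$, equals $R_*$ on $J$, and equals $-a$ for large $a$. Extended by its inverse, $R$ is a smooth involution of $\mathbb R\cup\{\infty\}$ with the fixed points $c$ and $\infty$.

Take $p_1,p_2$ from (L4). Because $R$ is an involution, the pair $(p_2,p_1)$ solves the same welding problem. So a Möbius involution exchanges $p_1$ and $p_2$. It fixes $p_1(c)$ and $p_1(\infty)$. After moving these points to $0$ and $\infty$, we have $p_2=-p_1$. Consequently $p=p_1^2$ maps $\mathbb H$ conformally onto the complement of the arc $p([c,\infty])$. This arc is smooth away from its endpoints, and on the real line $p$ identifies exactly the pairs $x,R(x)$.

Choose $A>A_2$ with $R(A)>0$. Let $k$ map the complement of the subarc $p([A,\infty])$ conformally onto $\mathbb H$, with $k(\infty)=\infty$. Then $\psi=k\circ p$ maps $\mathbb H$ onto $\mathbb H$ minus the smooth slit $k(p([c,A]))$, and it glues $[R(A),A]$ according to $R$. After composing $k$ with a real affine map, we have $\psi(z)=z+O(1)$ and $\psi(0)=0$. The base $\psi(R(A))$ is then positive.

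Proposition 1(b) now provides $u_0<0$ and a positive continuous drift $F_1$ on $[u_0,0]$ such that $g_{u_0,0}^{-1}=\psi$. This drift is $C^\infty$ on $(u_0,0)$.

#### 4.4.3 Matching at the reset

Take $y>c$ so close to $c$ that $R=R_0$ on $[R(y),y]$. Choose $u$ and $u'$ such that $y$ is the upper point in Eq. (16) for $F_1$ and $F_0$, respectively. Let $\psi_1=g_{u,0}^{-1}$ and $\psi_0=g_{u',0}^{-1}$ be the corresponding maps. Both glue $[R(y),y]$ according to $R$ and identify no other points.

Hence $\psi_0\circ\psi_1^{-1}$ is a well-defined homeomorphism of $\overline{\mathbb H}$. It is holomorphic in $\mathbb H$ off a smooth slit. By Morera's theorem and the removability of the tip, it is a conformal automorphism of $\mathbb H$. It fixes $0$ and has the form $z+O(1)$, so it is the identity. The uniqueness in Proposition 1 gives $u=u'$ and $F_1=F_0$ on $[u,0]$.

Thus $F_1$ joins the prescribed drift smoothly at $v=0$. By Sec. 4.4.1 its return map is $R$ on $(c,A)$, and hence $R_*$ on $J$. Since $A_2<A$, the trajectories that start in $J$ stay above some voltage $u_1>u_0$. Below $u_1$ we replace $F_1$ by any positive smooth continuation to $-\infty$. This does not affect those trajectories and gives the required extension. ∎

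## References

Badel, L., Lefort, S., Brette, R., Petersen, C. C. H., Gerstner, W., and Richardson, M. J. E. (2008). Dynamic I-V curves are reliable predictors of naturalistic pyramidal-neuron voltage traces. *J. Neurophysiol.* 99, 656–666.

Braun, W., Thul, R., and Longtin, A. (2017). Evolution of moments and correlations in non-renewal escape-time processes. arXiv:1704.08669.

Earle, C. J., and Epstein, A. L. (2001). Quasiconformal variation of slit domains. *Proc. Amer. Math. Soc.* 129, 3363–3372.

Françoise, J.-P., Roytvarf, N., and Yomdin, Y. (2008). Analytic continuation and fixed points of the Poincaré mapping for a polynomial Abel equation. *J. Eur. Math. Soc.* 10, 543–570.

Kirillov, A. A. (1987). Kähler structures on K-orbits of the group of diffeomorphisms of a circle. *Funct. Anal. Appl.* 21, 122–125.

Ladenbauer, J., McKenzie, S., English, D. F., Hagens, O., and Ostojic, S. (2019). Inferring and validating mechanistic models of neural microcircuits based on spike-train data. *Nat. Commun.* 10, 4933.

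Lawler, G. F. (2005). *Conformally Invariant Processes in the Plane.* American Mathematical Society.

Lind, J. R. (2005). A sharp condition for the Loewner equation to generate slits. *Ann. Acad. Sci. Fenn. Math.* 30, 143–158.

Lind, J., and Tran, H. (2016). Regularity of Loewner curves. *Indiana Univ. Math. J.* 65; arXiv:1411.2164.

Marshall, D. E., and Rohde, S. (2005). The Loewner differential equation and slit mappings. *J. Amer. Math. Soc.* 18, 763–778.

Naud, R., Marcille, N., Clopath, C., and Gerstner, W. (2008). Firing patterns in the adaptive exponential integrate-and-fire model. *Biol. Cybern.* 99, 335–347.

Paninski, L., Pillow, J. W., and Simoncelli, E. P. (2004). Maximum likelihood estimation of a stochastic integrate-and-fire neural encoding model. *Neural Comput.* 16, 2533–2561.

Ramlow, L., and Lindner, B. (2021). Interspike interval correlations in neuron models with adaptation and correlated noise. *PLoS Comput. Biol.* 17, e1009261.

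Rubin, J. E., Signerska-Rynkowska, J., Touboul, J. D., and Vidal, A. (2017). Wild oscillations in a nonlinear neuron model with resets: (I) Bursting, spike adding and chaos. *Discrete Contin. Dyn. Syst. B* 22; arXiv:1611.02740.

Schwalger, T., and Lindner, B. (2013). Patterns of interval correlations in neural oscillators with adaptation. *Front. Comput. Neurosci.* 7, 164.

Sharon, E., and Mumford, D. (2006). 2D-shape analysis using conformal mapping. *Int. J. Comput. Vis.* 70, 55–75.

Shiau, L., Schwalger, T., and Lindner, B. (2015). Interspike interval correlation in a stochastic exponential integrate-and-fire model with subthreshold and spike-triggered adaptation. *J. Comput. Neurosci.* 38, 589–600.

Touboul, J., and Brette, R. (2009). Spiking dynamics of bidimensional integrate-and-fire neurons. *SIAM J. Appl. Dyn. Syst.* 8, 1462–1506.

Urdapilleta, E. (2016). Noise-induced interspike interval correlations and spike train regularization in spike-triggered adapting neurons. arXiv:1610.09193.
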